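# Taking turns at holding the reserve: dividend equilibria for two branches with simultaneous ruin

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the degenerate bivariate risk model with simultaneous ruin, one solvent branch keeps both in business. We ask how much of the optimal dividend value is left if each branch maximizes only its own dividends, using strategies adapted to the claims. Assume that premiums are shared in the same proportions as claims, that the claim tail is log-convex, and that the initial capitals are non-negative, with the smaller branch holding at least its proportional share. Bang strategies yield a Nash equilibrium, but it can earn an arbitrarily small fraction of the optimum. The same example defeats all equilibria in which the reserve changes hands a bounded number of times. Under an explicit condition we construct *relay equilibria*, in which the reserve is passed back and forth until ruin. One of the two constructions always comes within six times a univariate de Finetti value of the optimum. It earns at least one seventh of the optimum if capital is also shared proportionally. For exponential claims and zero capital, some equilibrium loses at most 14 mean claims, whatever the other parameters.

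**Keywords:** bang strategy; degenerate risk model; dividends; Nash equilibrium; scale function; simultaneous ruin

## 1. Introduction

An insurer retains capital because ruin ends its dividends. Suppose that two branches are wound up only when both are insolvent. Capital retained by either branch then protects the dividends of both, while its owner alone bears the cost. Each branch would like the other one to hold the reserve.

For a single insurer, the dividend problem goes back to de Finetti [6]. Avram, Palmowski and Pistorius [1] treated it by means of scale functions. By results of Loeffen [13] and of Loeffen and Renaud [14], a barrier strategy is optimal when the claim tail is log-convex. This covers exponential, hyperexponential, Pareto and heavy-tailed Weibull claims.

In the *degenerate bivariate risk model*, two branches share the claims of one portfolio. Their surpluses are

$$X_i(t)=x_i+c_it-b_iS(t),\qquad i=1,2,$$

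where $b_i,c_i>0$ and $b_1+b_2=1$. Here $S$ is a compound Poisson process with rate $\lambda$ and claim distribution $F$, $F(0)=0$. Ruin probabilities are studied in [2], and optimal dividends until the first ruin of a branch in [3].

Strietzel and Heinrich [16] maximized the total dividends until *simultaneous* ruin. They proved that if $c_1/b_1\ge c_2/b_2$, $b_1\le b_2$ and $x_1/b_1\ge x_2/b_2$, then it suffices to use *bang strategies*, in which branch two pays out all it can and branch one holds the reserve. The model also describes an insurer and its reinsurer, however, and these have different owners. We therefore ask: **how much of the optimum can be reached if each branch acts for itself?**

We know of no earlier work on this game. In the dividend games of [4,8], the players draw on one common reserve. Closest to our setting are De Angelis, Gensbittel and Villeneuve [5]. Their two firms are driven by the same Brownian motion, and each gains from the default of the other. Here each gains from the *solvency* of the other, which is a best-shot public good in the sense of [9], as in the volunteer's dilemma [7]. Turn taking is a familiar idea in repeated games [11], and so is the unravelling of cooperation that has a last step [12]. Our branches cannot react to each other's payments, since we use open-loop strategies as in [15]. Nor can they transfer capital: to take over the reserve, a branch must first save it.

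We show that bang strategies give an equilibrium, in which the holder of the reserve behaves as if it were alone (Proposition 6). All further results assume $c_1/b_1=c_2/b_2$, a log-convex claim tail and non-negative initial capitals.

- If a single insurer would pay out everything, then both branches do so in every equilibrium with boundedly many changes of lead (Theorem 7). This can lose an unbounded factor (Example 14).
- Under an explicit condition, which holds in that example, there are equilibria in which the branches take turns until ruin (Theorem 9).
- If $b_1\le b_2$ and $x_1/b_1\ge x_2/b_2$, then some equilibrium falls short of the optimum by at most $6b_2v(x_1/b_1)$ (Theorem 11). Here $v$ is the value function of a single insurer writing the whole portfolio. No moment or net profit condition is needed.

Section 2 defines the game, and Section 3 bounds the optimal value function. Sections 4 and 5 treat bang and relay equilibria. Section 6 specializes to exponential claims.

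## 2. Preliminaries

We measure the capital of each branch per unit of its share. Set

$$y_i=x_i/b_i,\qquad p_i=c_i/b_i,\qquad Z_i(t)=p_it-S(t),\qquad \overline Z_i(t)=\sup_{s\le t}Z_i(s),$$

and label the branches so that $p_1\ge p_2$. We use the augmented natural filtration of $S$ and a discount rate $q>0$.

**Definition 1 (Strategies and equilibria).** A *strategy* of branch $i$ is a non-decreasing, left-continuous, adapted process $\ell_i$ with $\ell_i(0)=0$, such that $Y_i=y_i+Z_i-\ell_i$ satisfies $Y_i(t+)\ge0$ for $\mathrm d\ell_i$-almost all $t$. For a pair $\boldsymbol\ell=(\ell_1,\ell_2)$ let

$$\tau=\inf\{t:\ Y_1(t)\vee Y_2(t)<0\},\qquad J_i(\boldsymbol\ell)=\mathbb E\int_{[0,\tau)}e^{-qt}\,\mathrm d\ell_i(t).$$

The pair is an *equilibrium* if neither branch $i$ can increase $J_i$ by changing $\ell_i$ alone.

Strategies are specified for all times, because a deviation can postpone ruin. The actual dividends are $b_i\ell_i$. Thus the total value of a pair and the optimal value function of [16] are

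$$V^{\boldsymbol\ell}=b_1J_1(\boldsymbol\ell)+b_2J_2(\boldsymbol\ell),\qquad V=\sup_{\boldsymbol\ell}V^{\boldsymbol\ell}.$$

A surplus can become negative only through a claim, and every strategy satisfies

$$\ell_i(t)\le\ell_i^*(t):=(y_i+\overline Z_i(t))^+,\qquad t>0.\tag{1}$$

We say that a branch *pays out* from a given time if from then on it pays the largest possible dividends. The strategy $\ell_i^*$ pays out from time zero, and a *bang pair* is a pair containing $\ell_1^*$ or $\ell_2^*$. A branch that pays out is negative after each claim, so it never prevents ruin.

Let $\tau_i=\inf\{t:Y_i(t)<0\}$. The *stand-alone value* of branch $i$ is

$$v_i(y_i)=\sup_{\ell_i}\mathbb E\int_{[0,\tau_i)}e^{-qt}\,\mathrm d\ell_i(t),$$

which is zero for $y_i<0$. Since $\tau\ge\tau_i$, every equilibrium satisfies $J_i\ge v_i(y_i)$.

Except in Lemma 4 and Proposition 6, we assume throughout:

**(A)** $p_1=p_2=p$, $\;y_1,y_2\ge0$, and $\overline F=1-F$ is positive and log-convex on $[0,\infty)$.

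We then write $Z$ and $v$ without indices. Let $\Phi$ be the positive root of $ps-\lambda\int(1-e^{-sx})\,\mathrm dF(x)=q$. For functions vanishing on $(-\infty,0)$ put

$$\mathcal L\varphi(x)=p\varphi'(x)-(\lambda+q)\varphi(x)+\lambda\int_0^x\varphi(x-s)\,\mathrm dF(s).$$

Let $W$ be a positive multiple of the $q$-scale function of $Z$. We use the following facts.

- $W$ vanishes on $(-\infty,0)$. On $[0,\infty)$ it is positive and $C^1$, it solves $\mathcal LW=0$, and $e^{-\Phi x}W(x)$ is non-decreasing and bounded. For $0\le x\le z$, the expected discount factor for $x+Z$ to reach $z$ before becoming negative is $W(x)/W(z)$. See [10, Ch. 8].
- $W'$ is log-convex [14, Thm. 1.2].
- Let $a$ be the largest minimizer of $W'$. The barrier strategy at $a$ attains $v$, and $\mathcal Lv\le0$ [13, Thm. 2 and its proof].

We normalize $W$ by $W'(a)=1$ and put $h=W(a)-a>0$. Then

$$v(x)=W(x)\ \text{ for }x\le a,\qquad v(x)=x+h\ \text{ for }x\ge a.$$

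In particular $v'\ge1$ and $v\le W$ on $[0,\infty)$. The slope of the convex function $\log W'$ cannot exceed $\Phi$, because $W$ grows at most like $e^{\Phi x}$. Hence

$$W'-\Phi W\ \text{ is non-negative and non-increasing},\qquad W'(x)\le e^{\Phi x}\ \text{ for }x\ge a.\tag{2}$$

## 3. The optimal value function

We begin with the rate at which a single insurer loses value by holding capital above $a$.

**Lemma 2.** *The function $k=-\mathcal Lv$ vanishes on $[0,a]$ and is strictly increasing on $[a,\infty)$.*

*Proof.* The first claim follows from $\mathcal LW=0$. For $x\ge a$, integration by parts gives

$$k(x)=qv(x)-p+\lambda v(0)\overline F(x)+\lambda\int_0^x\overline F(s)\,\mathrm ds+\lambda\int_0^a(v'(s)-1)\overline F(x-s)\,\mathrm ds.$$

Taking right derivatives and writing $f=F'$, we get for $x>a$

$$\frac{k'(x)}{\overline F(x)}=\frac q{\overline F(x)}+\lambda-\lambda v(0)\frac{f(x)}{\overline F(x)}-\lambda\int_0^a(v'(s)-1)\frac{f(x-s)}{\overline F(x)}\,\mathrm ds.$$

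By log-convexity, both $f(x-s)/\overline F(x-s)$ and $\overline F(x-s)/\overline F(x)$ are non-increasing in $x$. So $k'/\overline F$ is strictly increasing. If $k'(x)\le0$ for some $x>a$, then $k'<0$ on $(a,x)$. This contradicts $k(a)=0$ and $k\ge0$. ∎

Suppose that one branch starts at $y$ and never pays. The other can then collect $\mathrm d\overline Z$ until $y+Z$ becomes negative. Integrating over the levels reached by $\overline Z$ shows that this income has the value

$$u(y)=W(y)\int_y^\infty\frac{\mathrm dx}{W(x)}.$$

**Lemma 3.** *We have $u\le1/\Phi$. For $y\ge a$,*

$$u(y)\le v(y)\Big(1+\log^+\frac1{\Phi v(y)}\Big).$$

*Proof.* The first bound follows from $W'\ge\Phi W$. Since $W$ is convex on $[a,\infty)$ and $W'\ge1$, we have $W(y)\le W'(y)v(y)$ for $y\ge a$. Thus $w(x)=W(x)/W(y)$ satisfies $w'\ge\max\{1/v(y),\Phi w\}$ for $x\ge y$. Therefore

$$u(y)\le\int_1^\infty\frac{\mathrm dw}{w\max\{1/v(y),\Phi w\}},$$

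and evaluating the integral gives the claim. ∎

The construction in the next lemma is due to Strietzel and Heinrich [16, Sec. 4].

**Lemma 4.** *Let $p_1\ge p_2$ and $y_1\ge y_2^+$, with $F$ arbitrary. For every pair $\boldsymbol\ell$ there is a strategy $\hat\ell$ of branch one whose stand-alone ruin time is $\tau$, such that*

$$\int_{[0,\tau)}e^{-qt}\,\mathrm d(\ell_1+\ell_2)\le\int_{[0,\tau)}e^{-qt}\,\mathrm d(\hat\ell+\ell_2^*).\tag{3}$$

*Proof.* Take $\hat\ell(t)=\min\{\ell_1(t),\,\ell_2(t)+y_1-y_2+(p_1-p_2)t\}$, stopped at $\tau$. This process is non-decreasing and produces the surplus $Y_1\vee Y_2$ up to $\tau$. Let $Y_2^*$ be the surplus under $\ell_2^*$. Since $Z_1-Z_2$ is non-decreasing, (1) gives

$$Y_1\ge Z_1-\overline Z_1\ge Z_2-\overline Z_2\ge Y_2^*\qquad\text{for }t>0.\tag{4}$$

Hence $\ell_1-\hat\ell=(Y_2-Y_1)^+\le\ell_2^*-\ell_2$ on $[0,\tau]$. Integration by parts yields (3). ∎

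**Proposition 5.** *If $b_1\le b_2$ and $y_1\ge y_2$, then*

$$b_2\big(y_2+u(y_1)\big)\le V\le b_1v(y_1)+b_2\big(y_2+u(y_1)\big).$$

*Proof.* The lower bound is the value of the pair $(0,\ell_2^*)$. For any pair, ruin occurs no later than the first time $y_1+Z$ is negative. So (1) gives $J_2\le y_2+u(y_1)$, and (3) gives $J_1+J_2\le v(y_1)+y_2+u(y_1)$. Now use $V^{\boldsymbol\ell}=b_1(J_1+J_2)+(b_2-b_1)J_2$. ∎

## 4. Bang equilibria

A bang pair is stable only if the branch that pays out has no wish to add protection of its own. Lemma 4 settles this point.

**Proposition 6.** *Let $p_1\ge p_2$ and $y_1\ge y_2^+$, with $F$ arbitrary. Suppose that $\ell_1$ attains $v_1(y_1)$ and pays out from time $\tau_1$. Then $(\ell_1,\ell_2^*)$ is an equilibrium. Conversely, if one branch pays out from time zero in an equilibrium, then the strategy of the other attains its stand-alone value.*

*Proof.* Against a branch that pays out, the other faces its stand-alone problem. This proves the converse and shows that $\ell_1$ is a best reply.

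Let branch two deviate to $\ell_2$, with ruin time $\tau\ge\tau_1$. The strategy $\hat\ell$ of Lemma 4 earns at most $v_1(y_1)$, which is what $\ell_1$ earns before $\tau_1$. Thus (3) gives

$$J_2(\ell_1,\ell_2)\le J_2(\ell_1,\ell_2^*)+\mathbb E\int_{[\tau_1,\tau)}e^{-qt}\,\mathrm d(\ell_2^*-\ell_1).$$

After $\tau_1$ we have $Y_2^*\le Y_1\le0$ by (4). The process $\ell_2^*$ grows only when $Y_2^*=0$, and then at rate $p_2$. At such times $Y_1=0$, so $\ell_1$ grows at rate $p_1\ge p_2$. The last integral is therefore non-positive. ∎

Under (A) and for $y_1\ge y_2$, we take for $\ell_1$ the barrier strategy at $a$ and call the result *the bang equilibrium*. Once branch one has reached $a$, both branches receive $\mathrm d\overline Z$. With $\eta=y_1\wedge a$, the payoffs are therefore

$$J_1=v(y_1),\qquad J_2=y_2+W(\eta)\Big(1+\int_\eta^a\frac{\mathrm dx}{W(x)}\Big).\tag{5}$$

### Boundedly many changes of lead

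We say that a pair has *boundedly many changes of lead* if, for some deterministic $n$, the process $Y_1-Y_2$ almost surely changes sign at most $n$ times before ruin. Zeros are ignored. Every bang pair has this property with $n=1$.

**Theorem 7.** *Let $a=0$. In every equilibrium with boundedly many changes of lead, both branches pay out until ruin, which occurs at the first claim. In particular $J_i=v(y_i)$.*

*Proof.* Since $v'=1$, Dynkin's formula gives, for any strategy,

$$\mathbb E\int_{[0,\tau_i)}e^{-qt}\,\mathrm d\ell_i=v(y_i)-\mathbb E\int_0^{\tau_i}e^{-qt}k(Y_i(t))\,\mathrm dt.\tag{6}$$

The same identity holds conditionally from a stopping time onward. Put $\sigma_0=0$ and

$$\sigma_{j+1}=\tau\wedge\inf\{t>\sigma_j:\ (-1)^j(Y_1(t)-Y_2(t))<0\}.$$

The process $Y_1-Y_2$ is left-continuous and has at most $n$ sign changes, so $\sigma_{n+2}=\tau$. We show by backward induction that $Y_1\vee Y_2\le0$ on $(\sigma_j,\tau)$.

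Assume this for $j+1$. Let $i=1$ if $j$ is even and $i=2$ otherwise. It suffices to consider the event $B=\{\sigma_j<\sigma_{j+1}\}\in\mathcal F_{\sigma_j}$. On $B$ we have $Y_i=Y_1\vee Y_2$ on $(\sigma_j,\sigma_{j+1}]$. If $\sigma_{j+1}<\tau$, then the next claim causes ruin, by the induction hypothesis. In either case, $\tau$ is the first time after $\sigma_j$ at which $Y_i$ is negative.

Thus, on $B$, the conditional payoff of branch $i$ from $\sigma_j$ onward is given by (6). By paying out from $\sigma_j$, it would receive at least $v(Y_i(\sigma_j))$. The equilibrium property and Lemma 2 force $Y_i=0$ almost everywhere on $(\sigma_j,\tau)$. Since $Y_i(t)\le Y_i(t-)$, we get $Y_i\le0$ on that whole interval. This completes the induction, and the case $j=0$ is the assertion. ∎

## 5. Relay equilibria

The argument for Theorem 7 starts from the last holder of the reserve. We now consider strategies in which every holder is relieved, provided that the company survives long enough.

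**Definition 8 (Relay).** Let $r>0$, $y_1\ge y_2$ and $\xi_0=y_1\wedge9r$. At time zero, branch one pays $y_1-\xi_0$ and becomes the *holder*. Branch two pays $y_2$ and becomes the *partner*. Write $\xi$ for the surplus of the holder. Play proceeds in rounds:

1. The holder pays nothing until $\xi$ reaches $10r$.
2. The partner pays out until $\xi$ first reaches $9r$ in the current round. It pays nothing for the rest of the round.
3. When $\xi=10r$, the partner has surplus $r$. The holder pays $10r$ as a lump sum, and a new round starts with the roles exchanged.

From the first time $T$ at which $\xi<0$, both branches pay out.

All these instructions are functions of the claims history. In particular, $\xi$ and $T$ always refer to the prescribed play, also after a deviation. If a deviating branch survives $T$, then by Proposition 6 the other's paying out is part of an equilibrium of the remaining game.

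Let $\bar\xi$ be the maximum of $\xi$ so far in the current round, and put $g=\bar\xi\wedge9r$. Rounds start when $Z=\overline Z$, so $\xi-\bar\xi=Z-\overline Z$. The partner's surplus is $\xi-g$.

Define the constants $A,\Lambda$ and the function $\Theta$ by

$$\Lambda=\frac{10r+A}{W(10r)},\qquad\Theta(g)=\int_g^{9r}\frac{\mathrm dx}{W(x)}+\Lambda\frac{W(r)}{W(10r)},\qquad A=W(r)\Theta(r).$$

Since $W(r)<W(10r)$, this linear system has a unique solution, and it is positive. We shall see that the holder's continuation value is $\Lambda W(\xi)$ and the partner's is $\Theta(g)W(\xi)$.

**Theorem 9.** *Let $y_1\ge y_2$ and*

$$v(a)\le r\le\frac1{400\,\Phi}.\tag{7}$$

*Then the relay is an equilibrium. Its payoffs are*

$$J_1=y_1-\xi_0+\Lambda W(\xi_0)>v(y_1),\qquad J_2=y_2+\Theta(\xi_0)W(\xi_0).\tag{8}$$

For the proof we choose the unit of money so that $r=1$. Then $a,h\le1$ and $\Phi\le1/400$.

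The main task is to bound the payoff of a holder that has paid too early, and so would end the round with only $z<10$. It may even have fallen behind its partner and be protected by it. We use the function

$$\Gamma(\xi,z)=\kappa(z)+\big(z+A-\kappa(z)\big)\,\theta(\xi,z),\qquad\theta(\xi,z)=\frac{W\big(\xi-10+(z\vee1)\big)}{W(z\vee1)},$$

where $\kappa(z)=z$ on $[0,1]$ and $\kappa(z)=(9-z)^+/8$ on $[1,10]$. It grants the branch the amount $\kappa(z)$ for certain, and the rest of $z+A$ if the round is completed.

**Lemma 10.** *Under (7) with $r=1$, we have $\Lambda>1$ and:*

*(i) $\partial_z\Gamma(\xi,z)\ge1$ for $z\in(0,10)\setminus\{1,9\}$ and $10-z<\xi\le10$;*

*(ii) $\partial_z\Gamma(1,z)\ge W(10)/W(9)$ for $z\in(9,10)$.*

*Proof.* By (2), $1\le W'(x)\le e^{x/400}\le1+0.0026x$ on $[a,10]$. Hence

$$x+h\le W(x)\le x+h+0.013x,\qquad a\le x\le10.\tag{9}$$

It follows that

$$A\ge W(1)\int_1^9\frac{\mathrm dx}{W(x)}\ge\frac{1+h}{1.013}\log\frac{9+h}{1+h}\ge2.15+h.$$

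For the last step, the left side is concave in $h$ and exceeds $2.16$ at $h=0$ and $3.17$ at $h=1$. Together with (9), this gives $\Lambda>1$.

Put $\nu=W'/W-\Phi$. For $z\in[1,10]$ we have $W'(z)\ge1$ and $W(z)\le11.13$, so

$$\frac1{\nu(z)}\le W(z)+\frac{W(z)^2}{400-W(z)}\le z+h+0.45.$$

For $z<1$ we have $\partial_z\Gamma=1$. For $z>1$, let $w=\xi-10+z\in(0,z]$. By (2),

$$\partial_z\theta=\frac{(W'-\Phi W)(w)-\theta\,(W'-\Phi W)(z)}{W(z)}\ge(1-\theta)\nu(z).$$

Combining these estimates, we obtain

$$\partial_z\Gamma-1\ge(1-\theta)\big[\kappa'+(z+A-\kappa)\nu-1\big]\ge(1-\theta)\Big[\kappa'+\frac{1.7-\kappa}{z+1.45}\Big].$$

On $(1,9)$ the last bracket equals $\frac{z+4.6}{8(z+1.45)}-\frac18>0$. On $(9,10)$ it exceeds $0.148$. This proves (i).

In (ii) we have $\theta\le W(1)/W(9)<0.21$ by (9). Therefore $\partial_z\Gamma>1.116$, whereas $W(10)/W(9)\le1+1.026/9=1.114$. ∎

*Proof of Theorem 9.* Let one branch follow the relay. Let the other use an arbitrary strategy $\ell$, with surplus $Y$, and let $\tau$ be the resulting ruin time. Before $\rho=\tau\wedge T$ put

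$$z=10+Y-\xi.$$

Within a round, $z$ changes only through the payments of the deviating branch. Its prescribed value is $z^0=10$ for the holder and $z^0=10-g$ for the partner.

By (1), $Y\ge Z-\overline Z$, which means $z\ge10-\bar\xi\ge0$. This has two consequences. First, a partner can have $z<z^0$ only when $g=9$, and then $0\le z<1$. Second, if the deviating branch is the holder, then the larger of the two actual surpluses is

$$Y\vee(\xi-g)=\xi-10+(z\vee1).\tag{10}$$

Let $C=\Lambda$ for the holder and $C=\Theta(g)$ for the partner. According to the current role of the deviating branch, define

$$\Psi=\begin{cases}CW(\xi)+\big((z\wedge10)-z^0\big)+v(Y\vee\xi)-v(\xi),& z\ge z^0,\\[2pt]\Gamma(\xi,z),&\text{holder},\ z<z^0,\\[2pt]\Gamma(1,z+9)\,W(\xi)/W(10),&\text{partner},\ z<z^0.\end{cases}$$

This function is non-negative and continuous in $z$. At time $\rho$ we set $\Psi=v(Y(\rho))$. This bounds the remaining payoff, since from $T$ on the other branch is of no help. We check that $e^{-qt}\Psi$ plus the discounted dividends paid so far is a supermartingale up to $\rho$.

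*Step 1: Premiums and claims.* Fix $z$ and $g$, and consider the discounted generator.

If $z\ge z^0$, the process is stopped exactly when $\xi$ becomes negative. At that time $v(Y)=v(Y\vee\xi)-v(\xi)$. The term $CW(\xi)$ contributes zero. The middle term is a non-negative constant that is dropped at $\rho$, so its contribution is non-positive. The last two terms contribute $k(\xi)-k(Y\vee\xi)$, which is non-positive by Lemma 2.

For a holder with $z<z^0$, (10) shows that $\Psi$ is a non-negative constant plus a multiple of $W$ evaluated at the larger surplus. For a partner with $z<z^0$, it is a multiple of $W(\xi)$, and $\xi$ is the larger surplus. In both cases the process is stopped exactly when the larger surplus becomes negative, with terminal value zero. As $\mathcal LW=0$, the generator is non-positive.

*Step 2: Growth of $g$.* The variable $g$ grows only when $\xi=g<9$, and it enters only the partner's function. In that phase $z\ge z^0$, and $\partial_g\Psi=1-W(\xi)/W(g)=0$.

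*Step 3: Payments.* We need $\partial_z\Psi\ge1$ for almost all $z$ with $Y\ge0$. For $z>z^0$ this follows from $v'\ge1$. For a holder with $z<z^0$ it is Lemma 10(i). For a partner with $z<1$, the condition $Y\ge0$ implies $\xi\ge9$, so Lemma 10(ii) applies.

*Step 4: Exchange of roles.* At the end of a round $Y=z$, and $(\xi,g,z)$ is reset from $(10,9,z)$ to $(1,1,z+9)$. Any payment at this time is accounted for afterward, by Step 3. Recall that $v$ has slope one on $[1,\infty)$. Both before and after the reset, $\Psi$ equals

- $z+A$ for the old holder;
- $\Lambda W(1)+z-1$ for the old partner, if $z\ge1$;
- $\Gamma(1,z+9)$ for the old partner, if $z<1$.

*Step 5: Conclusion.* Between claims and resets, $\xi$, $g$ and $z$ are monotone. In each phase of a round, $\Psi$ has jointly continuous derivatives in $\xi$ and $g$. The contributions of Steps 1–3 may therefore be added. On a bounded time interval, $\Psi$ and the number of resets are bounded. Compensating the claims gives the supermartingale property.

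Since $\Psi\ge0$, the payoff of $\ell$ is at most the initial value of $\Psi$. This is the value in (8), because $y_i>\xi_0$ is possible only if $\xi_0=9\ge a$.

If the branch follows the relay, then $z=z^0$ apart from the instants of its lump sums. All inequalities above are then equalities, and $\Psi$ is bounded. So the relay attains (8) and is an equilibrium. Finally, $J_1>v(y_1)$ follows from $\Lambda>1$ and $W\ge v$. ∎

### The loss in equilibrium

By Lemma 3, the bang equilibrium can be poor only if $\Phi v(a)$ is small. By (7), this is exactly the situation in which our relay is available.

**Theorem 11.** *Assume (A), $b_1\le b_2$ and $y_1\ge y_2$. If $\Phi v(a)>1/400$, let $\boldsymbol\ell$ be the bang equilibrium. Otherwise let $\boldsymbol\ell$ be the relay with $r=1/(400\Phi)$. Then*

$$V-V^{\boldsymbol\ell}\le6\,b_2\,v(y_1).$$

*In particular, if $y_1=y_2$, then for all shares $b_1,b_2$ there is an equilibrium with $V^{\boldsymbol\ell}\ge V/7$.*

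*Proof.* In both cases $J_1\ge v(y_1)$. By Proposition 5 it suffices to show that

$$D:=y_2+u(y_1)-J_2\le6v(y_1).$$

Let $\Phi v(a)>1/400$. For $y_1\le a$, (5) and Lemma 3 give

$$D=v(y_1)\Big(\frac{u(a)}{v(a)}-1\Big)\le v(y_1)\log400<6v(y_1).\tag{11}$$

For $y_1>a$, put $s=v(a)/v(y_1)\in(0,1)$. Since $1-s+\log s\le0$,

$$D=u(y_1)-v(a)\le v(y_1)\big(1-s+\log^+(400s)\big)<6v(y_1).$$

Now let $\Phi v(a)\le1/400$. For $y\ge9r$, Lemma 3 gives

$$u(y)\le\big(1+\log(400/9)\big)v(y)<4.8\,v(y).$$

This settles the case $y_1\ge9r$. For $y_1<9r$, we have $W(y_1)\le1.013\,v(y_1)$ by (9), and (8) yields

$$D\le W(y_1)\frac{u(9r)}{W(9r)}\le4.8\,W(y_1)<5v(y_1).$$

If $y_1=y_2$, we may label the branches so that $b_1\le b_2$. The last assertion then follows from $V^{\boldsymbol\ell}\ge v(y_1)$. ∎

**Remark 12.** The constant 6 has not been optimized, but it cannot be replaced by zero. Let $a=0$ and $y_1=y_2=0$, and put $\Sigma=\sup(J_1+J_2)$. For fixed $p$, this number does not depend on the shares.

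We claim that $\Sigma<v(0)+u(0)$. Otherwise Lemma 4 gives bang pairs with $J_1\to v(0)$ and $J_2\to u(0)$. By (6) and Lemma 2, the surplus of branch one just before the first claim tends to zero in probability. That claim then causes ruin with probability tending to one. So $J_2\to p/(\lambda+q)<u(0)$, a contradiction.

For $b_1\le b_2$, every equilibrium satisfies $V^{\boldsymbol\ell}\le b_2\Sigma-(b_2-b_1)v(0)$. By Proposition 5, its loss is at least $b_2(v(0)+u(0)-\Sigma)-b_1v(0)$. This is positive for small $b_1$.

We leave open whether a bound like Theorem 11 holds for $p_1>p_2$, for general claim distributions, or when the larger branch starts with more capital per unit of share.

## 6. Exponential claims

For exponential claims and zero capital, the bound can be made independent of the value of the business.

**Corollary 13.** *Let the claims be exponential with mean $m$, and let $p_1=p_2$ and $x_1=x_2=0$. For all $\lambda,p,q,b_1,b_2$ there is an equilibrium with $V^{\boldsymbol\ell}\ge V-14m$.*

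*Proof.* We may take $m=1$ and $b_1\le b_2$. The roots of $ps^2+(p-\lambda-q)s-q$ are $\Phi$ and $-R$, with $0<R<1$. The function $W$ is proportional to

$$(1+\Phi)e^{\Phi x}-(1-R)e^{-Rx}.$$

Put $\alpha=(1+\Phi)e^{\Phi a}\ge1$ and $\beta=(1-R)e^{-Ra}$. Then

$$v(0)=\frac{\Phi+R}{\Phi\alpha+R\beta}\le1+\frac R\Phi,\qquad v(a)=\frac{\alpha-\beta}{\Phi\alpha+R\beta}.$$

If $R\le4\Phi/3$, Theorem 11 bounds the loss by $6\cdot7/3=14$.

Otherwise we use the bang equilibrium. Since $W''(a)\ge0$, we have $\Phi^2\alpha\ge R^2\beta$. The identity in (11), which holds for all parameters, and the bound $u\le1/\Phi$ give

$$D\le v(0)\,\frac{(R+\Phi)\beta}{\Phi(\alpha-\beta)}\le\frac{R+\Phi}{R-\Phi}\le7.\qquad∎$$

Our last example shows that Theorem 11 and Corollary 13 fail, with any constants, if only boundedly many changes of lead are allowed.

**Example 14.** Take exponential claims with mean one, $\lambda=p=1$, zero initial capital and $b_1\le b_2$. The premiums exactly cover the expected claims. Differentiating $\mathcal LW=0$ gives

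$$W''(0)=\big((1+q)^2-1\big)W(0)>0.$$

Hence $a=0$ and $v(0)=h=1/(1+q)$. By Theorem 7, every equilibrium with boundedly many changes of lead ends at the first claim and has total value less than one.

Lemma 3 and the bound $W(x)\le(x+h)e^{\Phi x}$ show that

$$\Big|\frac{u(0)}h-\log\frac1{\Phi h}\Big|\le1\qquad\text{whenever }\Phi h\le1.$$

Since $\Phi^2=q(1+\Phi)$, Proposition 5 gives

$$V=\frac{b_2}2\log\frac1q+O(1)\qquad\text{as }q\downarrow0.$$

For $q\le6\cdot10^{-6}$ we have $\Phi<1/400$, so the relay of Theorem 11 is an equilibrium. This threshold corresponds to a discount rate of 3% per year and 5000 claims per year. By (8) and (9), each branch receives strictly more than its stand-alone value, and the total is within 6 of $V$.

Thus, as $q\downarrow0$, the fraction of the optimum earned by the relay tends to one. The fraction earned by any equilibrium with boundedly many changes of lead tends to zero.
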